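# Capture radius of extremum seeking with large delays via second-order averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an initial error the classical sinusoidal extremum seeking (ES) algorithm can remove for an $n$-dimensional static quadratic map with large, possibly distinct, delays. The map, dither amplitudes and gains are fixed, and the gains stabilize the averaged system. Let the nominal delays be multiples of a small dither period $\varepsilon$, and let their fast-varying uncertainty be bounded by $\rho$, a small enough fraction of $\varepsilon$. We prove that the capture radius has the exact order $1/(\varepsilon+\sqrt\rho)$. The upper bound comes from solutions that grow doubly exponentially under a constant delay error. For a single-variable map, with decay rate times delay at most $1/\mathrm e$ and fixed $\rho/\varepsilon\in(0,1/8]$, we find the largest admissible cost level with its exact constant as $\varepsilon\to0$. We do the same for the phase-advanced dither at its worst period, where a ceiling of the same order persists without any delay uncertainty. Finally, for any positive delays, suitable small periods and small $\rho/\varepsilon$, switching the demodulator off during part of each period gives global practical convergence.

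## 1 Introduction

ES steers the input of an unknown map to an optimum by correlating the measured cost with a periodic dither. Krstić and Wang proved its local stability [1], and Tan, Nešić and Mareels obtained semi-global results [2]. For delay-free maps, the influence of the cost magnitude on the tuning is studied in [3], and recent regional estimates are given in [4].

Delays in actuation and measurement are commonly handled by shifting the phase of the dither and adding a predictor [5,6]. These results rest on qualitative averaging. They do not say how the dither period must depend on the initial error.

Quantitative conditions came with the time-delay approach to averaging [7,8]. Yang and Fridman [9] extended this approach to large distinct delays with a fast-varying uncertainty bounded by $\rho=\mu\varepsilon$. They either make all nominal delays multiples of $\varepsilon$ or, for a common delay, advance the dither. In both cases their inequalities certify initial errors of order at most $\varepsilon^{-1/2}$. Later work treats non-quadratic maps [10] and large unknown delays in discrete time [11]. All of these conditions are sufficient, and the conclusions are regional or semi-global. We know of no earlier upper bound on the region of convergence of the delayed algorithm.

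In this paper we show how far the region certified in [9] can be enlarged. The obstruction is the ripple of the estimate, whose amplitude is proportional to $\varepsilon$ times the cost. It acts as a second dither. If the delays are exact multiples of $\varepsilon$, the ripple returns in quadrature with the demodulator. Any detuning gives it an in-phase component, which destabilizes the loop when the cost is large.

The contributions are as follows.

1. For $n$ inputs, delays that are multiples of $\varepsilon$, and small $\varepsilon$ and $\mu$, the capture radius is of order $1/(\varepsilon+\sqrt\rho)$ (Theorems 1 and 2). Thus the order $\varepsilon^{-1/2}$ cannot be improved for fixed $\mu>0$, and it is improved whenever $\mu\to0$.
2. For one input, under the gain condition of [9] and for fixed $0<\mu\le1/8$, we find the asymptotically exact ceiling on the cost for both tunings (Theorem 3). For the phase-advanced dither this is the ceiling at the worst period, and $\mu=0$ is included.
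3. A gated demodulator gives global practical convergence for any positive delays, suitable small periods and small $\mu$ (Theorem 4). It needs no commensurability and no bound on the initial error or the extremum value.

The convergence statements in items 1 and 3 assume a stable averaged system.

Section 2 fixes notation and recalls some elementary facts. Section 3 treats the classical algorithm and Section 4 the gated one, each with an example. Section 5 concludes. Proofs are in the Appendix.

## 2 Notation and Preliminaries

**Notation:** $|\cdot|$ is the Euclidean norm and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the Hessian, gains, dither amplitudes, nominal delays and decay rate, and in Theorem 3 also on $\mu$ and $\eta$. We write $f=O(g)$ for $|f|\le Cg$, and $f\asymp g$ for $cg\le f\le Cg$. Differential relations hold almost everywhere.

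We will use the following fact, which follows by considering the sign of $f$ at the midpoint.

**(F)** If $\dot f\ge m$ throughout an interval of length $4l$, or $\dot f\le-m$ throughout it, then $|f|\ge ml$ on its first or its last quarter.

The next lemma is a standard Razumikhin-type estimate. We include its proof because we need the coefficient of $|x_0|$ to be one.

**Lemma 1.** Let $0<g_0\le g(t)\le g_1$ and $g_1D<1$. There are $\delta,C>0$, depending only on $g_0,g_1,D$, with the following property. If $z=x_0$ for $t\le0$ and, on $[0,T]$,

$$\dot z(t)=-g(t)z(t-D)+v(t),\qquad |v(t)|\le v_1\mathrm e^{-\delta t}+v_2,$$

then $|z(t)|\le(|x_0|+Cv_1)\mathrm e^{-\delta t}+Cv_2$ on $[0,T]$.

## 3 Capture Radius of ES with Large Distinct Delays

### 3.1 Multi-variable static map

The cost at the input $\theta\in\mathbf R^n$ is $Q(\theta-\theta^*)$, where

$$Q(v)=Q^*+\tfrac12v^{\mathrm T}Hv,\qquad H=H^{\mathrm T}>0.$$

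The dither $S$ and the demodulator $M$ have components

$$S_i(t)=a_i\sin(i\omega t),\qquad M_i(t)=\frac2{a_i}\sin(i\omega t),\qquad \omega=\frac{2\pi}\varepsilon,\quad a_i>0.$$

Let $D_i>0$ be the total nominal delay of channel $i$, and put $D=\min_iD_i$ and $D_{\mathrm M}=\max_iD_i$. The actual delays are $D_i(t)=D_i+\Delta D(t)$, where $\Delta D$ is measurable and $|\Delta D|\le\rho=\mu\varepsilon$.

With gains $-k_i<0$, the estimation error of [9] satisfies

$$\dot x_i(t)=-k_iM_i(t)\,Q\big(x(t-D_i(t))+S(t-D_i(t))\big) \tag{1}$$

for $t\ge D_{\mathrm M}+\rho$, and $x=x_0$ before that time. Two tunings are used in [9]:

- **(R)** *Resonant tuning* [9, Theorem 1]: every $D_i$ is a multiple of $\varepsilon$.
- **(P)** *Phase advance* [9, Remark 4 and Corollary 2]: all $D_i$ equal $D$, the dither $S(t)$ is replaced by $S(t+D)$, and $\varepsilon$ is arbitrary.

Let $q_i$ be an integer nearest to $D_i/\varepsilon$, and shift time by $\varepsilon\max_iq_i$. For $\mu\le1/2$, both tunings become special cases of

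$$\begin{aligned}
&\dot x_i(t)=-k_iM_i(t)y_i(t)\quad(t\ge t_0),\qquad x(t)=x_0\quad(t\le t_0),\\
&y_i(t)=Q\big(x(t-q_i\varepsilon-\Delta_i(t))+S(t-\Gamma_i(t))\big),\\
&|\Delta_i(t)|\le r,\quad|t_0|\le r,\quad|\Gamma_i(t)|\le\mu\varepsilon,\qquad r\le\varepsilon,\quad\mu\le1,
\end{aligned}\tag{2}$$

with measurable $\Delta_i,\Gamma_i$. We call $r$ the *detuning*. In both cases $\Gamma_i=\Delta D$. For (R), $\Delta_i=\Delta D$ and $r=\rho$. For (P), $\Delta_i=d+\Delta D$ and $r=|d|+\rho$, where $d=D-q_i\varepsilon$.

For convergence we assume the following.

**A1.** For some $\delta>0$, all characteristic roots of the averaged system $\dot z_i(t)=-k_i(Hz(t-D_i))_i$ have real parts less than $-\delta$.

This holds if $H=\mathrm{diag}\{h_i\}$ and $k_ih_iD_i<1/\mathrm e$, as in [9], and for all nearby $H$.

**Remark 1.** In the condition $\Phi_2^i<0$ of [9, Theorem 1], keep only the $i$-th summand of the quantity denoted there by $\bar\Delta_1$. It follows that every certified initial error satisfies

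$$|Q^*|+\tfrac12x_0^{\mathrm T}Hx_0<\min_i\frac{a_i^2}{2k_i\varepsilon}. \tag{3}$$

The condition $\Phi_2<0$ of [9, Corollary 2] implies the same bound.

To go beyond (3), we keep the effect of the ripple in the averaged equation. Let $I_p=[p\varepsilon,(p+1)\varepsilon]$. For $t\in I_p$ define

$$\alpha_{ij}(t)=\frac1\varepsilon\int_{I_p}M_i(\tau)S_j(\tau-\Gamma_i(\tau))\,\mathrm d\tau,$$

$$\beta_{ij}(t)=\frac{\mathbf 1_{\{t\ge D_i\}}}\varepsilon\int_{I_p}M_i(\tau)\int_{\tau-\Delta_i(\tau)}^{\tau}M_j(s)\,\mathrm ds\,\mathrm d\tau,$$

$$F_i(t)=-k_i\sum_{j=1}^n\Big[\alpha_{ij}(t)+k_j\beta_{ij}(t)\,Q\big(x(t-D_i-D_j)\big)\Big]\big(Hx(t-D_i)\big)_j. \tag{4}$$

Note that $\alpha=I+O(\mu)$ and $\beta=O(r)$. The $\beta$-term is a delayed analogue of the second-order terms in Lie bracket averaging [12].

With $L=3D_{\mathrm M}+3$, put

$$X_t=\max_{[t-L,\,t-D]}|x|,\qquad Y_t=1+|Q^*|+\max_{[t-L,\,t-2D]}|x|^2,\qquad\bar Y_t=\sup_{s\le t}Y_s.$$

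In particular, $Y_0=1+|Q^*|+|x_0|^2$.

**Lemma 2.** For every solution of (2) there is a locally absolutely continuous $z$, with $z=x_0$ for $t\le0$, such that whenever $\varepsilon^2\bar Y_t\le c$,

$$|x(t)-z(t)|\le C\varepsilon(Y_t+X_t^2), \tag{5}$$

$$|\dot z(t)-F(t)|\le C\Big[\mu+\varepsilon(1+r\bar Y_t)\big(Y_t+X_t\bar Y_t^{1/2}\big)\Big]\qquad(t\ge0). \tag{6}$$

We say that a solution *escapes* if, for some $T,D'>0$ and all integers $m\ge0$,

$$\max_{t\le T+mD'}|x(t)|\ge2^{2^m}.$$

**Lemma 3.** There is a constant $C_{\mathrm e}$ with the following property. Let $\varepsilon^2(1+|Q^*|)\le c$ and $T\ge t_0$, and let $\Delta_1$ be constant on $[T,\infty)$. If $|x|\ge C_{\mathrm e}/\varepsilon$ on $[T-\varepsilon,T]$, then the solution of (2) escapes.

Lemmas 2 and 3 are proved in Appendices A2 and A3. They lead to the following two theorems.

**Theorem 1.** Assume A1. There are $c,C>0$ such that, if

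$$\mu\le c,\qquad(\varepsilon^2+r)(1+|Q^*|+|x_0|^2)\le c,$$

then every solution of (2) satisfies

$$|x(t)|\le C\mathrm e^{-\delta t}|x_0|+C\big(\mu+\varepsilon(1+|Q^*|)\big),\qquad t\ge0. \tag{7}$$

**Proof.** See Appendix A4. ∎

**Theorem 2.** There are $c,C>0$ with the following property. Let $\varepsilon(1+|Q^*|)\le c$, and let $\Delta_i\equiv d$ for all $i$, where $r=|d|\le\varepsilon/(4n)$. Then the solution of (2) escapes for some $x_0$ with

$$|x_0|\le\frac C{\varepsilon+\sqrt r}.$$

**Proof.** See Appendix A5. ∎

Theorem 2 holds for every $H>0$, for all gains, and for either sign of $d$.

Define the *capture radius* $R(\varepsilon,\rho)$ of (1) as the supremum of those $\sigma$ for which all solutions with $|x_0|\le\sigma$ and $|\Delta D|\le\rho$ are bounded. Theorem 1, together with Theorem 2 for $\Delta D\equiv\rho$, gives our first main result.

**Corollary 1.** Assume A1 and the tuning (R). If $\varepsilon(1+|Q^*|)$ and $\rho/\varepsilon$ are small enough, then

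$$\frac c{\varepsilon+\sqrt\rho}\le R(\varepsilon,\rho)\le\frac C{\varepsilon+\sqrt\rho}.$$

Initial errors within the lower bound satisfy (7).

**Remark 2.** Consider (P) with an exactly known delay, so that $\rho=0$. For the periods $\varepsilon=D/(q+\frac1{4n})$ with large integer $q$, Theorem 2 gives a capture radius $O(\varepsilon^{-1/2})$. Hence any guarantee for all $\varepsilon\le\varepsilon^*$ and $|x_0|\le\sigma$ needs $\varepsilon^*=O(\sigma^{-2})$ as $\sigma\to\infty$. For the neighbouring periods $D/q$, the radius is of order $\varepsilon^{-1}$ under A1.

**Remark 3.** Theorem 1 also covers (1) with incommensurable delays. Let $n\ge2$ and $\rho=0$. By Dirichlet's simultaneous approximation theorem, infinitely many periods $\varepsilon=D_1/q$ have $r=\mu\varepsilon\le C\varepsilon^{n/(n-1)}$. Under A1, the capture radius is at least $c\,\varepsilon^{-n/(2n-2)}$ for all sufficiently small such periods. We do not claim that this exponent is sharp.

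### 3.2 Single-variable static map

Let $n=1$ and $H=h$, and drop the indices. For $0<\mu\le1/8$, let $\psi\in(0,\pi/2)$ be the unique root of

$$1+\psi\tan\psi=\frac\pi2\cot(2\pi\mu). \tag{8}$$

For $\mu=0$ put $\psi=\pi/2$. Define the *cost ceiling*

$$Q_{\mathrm c}=\frac{\pi a^2}{k\varepsilon}\,\Psi,\qquad
\Psi=\begin{cases}\tan\psi&\text{for (R), }\ 0<\mu\le1/8,\\ \sin\psi&\text{for (P), }\ 0\le\mu\le1/8.\end{cases} \tag{9}$$

**Theorem 3.** Let $khD\le1/\mathrm e$. Fix a tuning and a value of $\mu$ as in (9), and fix $\eta\in(0,1)$. There are $\varepsilon^*,\delta,C>0$ such that the following holds for all $\varepsilon\le\varepsilon^*$ allowed by the tuning.

**(i)** If $\max\{|Q^*|,|Q(x_0)|\}\le(1-\eta)Q_{\mathrm c}$, then (7) holds for every $|\Delta D|\le\mu\varepsilon$.

**(ii)** In case (P), let in addition $\omega D\equiv-\psi\pmod{2\pi}$. Suppose that $Q^*\ge0$, $hx_0^2\ge\eta Q_{\mathrm c}$, $Q(x_0)\le6Q_{\mathrm c}$ and

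$$Q\big((1-khD)x_0\big)\ge(1+\eta)Q_{\mathrm c}.$$

Then the solution escapes for some $|\Delta D|\le\mu\varepsilon$.

**Proof.** See Appendix A6. ∎

**Remark 4.** Take $Q^*=(1+\eta)Q_{\mathrm c}$ and $hx_0^2=\eta Q_{\mathrm c}$ in (ii). Then $Q^*$ and $Q(x_0)$ are both below $(1+2\eta)Q_{\mathrm c}$, and the solution escapes. So $\Psi$ in (i) cannot be replaced by any larger number.

For fixed $Q^*\ge0$, the capture radius lies between $\sqrt{2Q_{\mathrm c}/h}$ and $\sqrt{2Q_{\mathrm c}/h}\,/(1-khD)$, up to factors tending to one as $\varepsilon\to0$. In case (P), the upper bound refers to the periods in (ii).

**Remark 5.** For small $\mu$, (8) gives $\tan\psi=\cot(2\pi\mu)+O(\mu^2)$. The resonant ceiling is therefore

$$Q_{\mathrm c}=\frac{a^2}{2k\rho}\big(1+O(\mu^2)\big).$$

This is the bound (3) with the dither period replaced by the delay uncertainty. It depends on neither the Hessian nor the nominal delay.

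### 3.3 Example

Take the nominal data of [9, Example 3.1]: $h=2$, $D=2$, $a=0.3$, $k=0.003$ and $\mu=0.01$. Then $\tan\psi\approx15.894$ and $\sin\psi\approx0.998$. Table 1 follows from (3), (9) and Remark 4.

*Table 1. Scaled cost ceiling and capture radius as $\varepsilon\to0$.*

| | $\varepsilon\times$ ceiling | $\sqrt\varepsilon\times$ radius, $Q^*=0$ |
|---|---|---|
| Certified in [9], either tuning | at most 15 | at most 3.88 |
| True value, (P), worst period | 94.06 | between 9.69 and 9.82 |
| True value, (R) | 1498 | between 38.7 and 39.2 |

A change of the period by $O(\varepsilon^2)$ thus changes the admissible cost by a factor of about 16.

## 4 Gated ES with Large Distinct Delays

### 4.1 Multi-variable static map

The escape in Section 3 occurs because the algorithm measures its own ripple. A positive delay lets us separate, within each period, the times at which the estimate moves from the times at which the cost is used.

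Periodic switching of a delayed feedback is the act-and-wait idea [13], and holding the estimate during measurements is standard in sampled ES [14]. A demodulator that vanishes on part of the period is used in [10] to tolerate delay uncertainty, with regional conclusions. Here the gate is placed according to the delays.

Put $\ell=\varepsilon/(8n)$ and $\omega_i=2\pi(2i-1)/\ell$. Consider (1) for $t\ge0$, with $x=x_0$ for $t\le0$ and with the signals

$$S_i(t)=a_i\sin\big(\omega_i(t+D_i)\big),\qquad
M_i(t)=\frac{16n}{a_i}\sin(\omega_it)\,\mathbf 1_{\{t\bmod\varepsilon\,\in[0,\ell]\}}. \tag{10}$$

Instead of resonance we require

$$\operatorname{dist}(D_i,\varepsilon\mathbf Z)\ge2\ell,\qquad i=1,\dots,n. \tag{11}$$

Each delay excludes a set of frequencies $1/\varepsilon$ of density $1/(2n)$. Hence, for any positive delays, the frequencies satisfying (11) have lower density at least $1/2$.

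**Theorem 4.** Assume A1. There are $c,C>0$ with the following property. Let $\varepsilon,\mu\le c$ and let (11) hold. Then for all $x_0\in\mathbf R^n$, $Q^*\in\mathbf R$ and $|\Delta D|\le\mu\varepsilon$, the solution of (1), (10) satisfies

$$|x(p\varepsilon)|\le C\mathrm e^{-\delta p\varepsilon}|x_0|+C\mu,\qquad p=0,1,\dots,$$

$$|x(t)|\le C\mathrm e^{-\delta t}\big(|x_0|+\varepsilon|x_0|^2\big)+C\big(\mu+\varepsilon(1+|Q^*|)\big),\qquad t\ge0.$$

**Proof.** See Appendix A7. ∎

**Remark 6.** The delays are essential here. If $D_1=\rho=0$, then $\dot x_1\le-cM_1(t)x_1^2$ on $(0,\ell/2)$ for large negative $x_1$, and such solutions blow up in finite time. The price of gating is a demodulator peak that is $8n$ times larger, and higher dither frequencies for the same $\varepsilon$.

### 4.2 Example

In [9, Example 3.2], $H=2I$, $k_1=k_2=0.003$, $D_1=1.5$ and $D_2=2$, so A1 holds. The resonant periods are $\varepsilon=1/(2q)$. For fixed small $\mu>0$, Corollary 1 gives them a capture radius of order $\sqrt{q/\mu}$ as $q\to\infty$.

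For $\varepsilon=4/(8q+1)$, the fractional parts of $D_i/\varepsilon$ are $3/8$ and $1/2$, so (11) holds. For large $q$ and small $\mu$, the gated algorithm then converges practically from every initial error.

## 5 Conclusion

Under resonant tuning with small $\varepsilon$ and $\rho/\varepsilon$ and a stable averaged system, delayed classical ES has a capture radius of order $1/(\varepsilon+\sqrt\rho)$. For one input, the cost ceiling is given asymptotically by (9). Gating the demodulator removes the limit.

Unlike the inequalities of [9], our theorems do not give numerical values for the admissible periods. The exact ceiling for several inputs, and the capture radius of the sampled-data algorithm of [9], are not determined here.

## Appendix

### A1: Proof of Lemma 1

Choose $\delta>0$ so that $\gamma=g_0(1-g_1D\mathrm e^{2\delta D})-\delta>0$. We may assume $v_2>0$. Put $V(t)=v_1\mathrm e^{-\delta t}+v_2$ and $Z(t)=|x_0|\mathrm e^{-\delta t}+CV(t)$, where $C\gamma>1+\mathrm e^{\delta D}$.

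Write $\dot z=-gz+f$, with $f(t)=g(t)\int_{t-D}^t\dot z\,\mathrm ds+v(t)$. As long as $|z|\le Z$, the delay equation gives

$$|f|\le g\,g_1D\mathrm e^{2\delta D}Z+(1+\mathrm e^{\delta D})V<(g-\delta)Z\le\dot Z+gZ.$$

Since $|z|<Z$ for $t\le0$, scalar comparison shows that $|z|$ never reaches $Z$. ∎

### A2: Proof of Lemma 2

Fix $t$ with $\varepsilon^2\bar Y_t\le c$, and write $X,Y,\bar Y$ for $X_t,Y_t,\bar Y_t$. Since $\bar Y\ge1$, we may assume $\varepsilon\le\min\{1,D\}/20$. Denote the square bracket in (6) by $\mathcal E$.

The proof has four parts: (A) a priori bounds, (B) a reflection estimate, (C) the increment over one period, and (D) the construction of $z$.

*Proof of part A.* We have $|\dot x(s)|\le C(1+|Q^*|+\max|x|^2)$, where the maximum is over $[s-D_{\mathrm M}-2\varepsilon,\,s-D+2\varepsilon]$. Also $\varepsilon Y\le Y^{1/2}$. These two facts give, in turn,

$$\begin{aligned}
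|x|&\le CY^{1/2}&&\text{on }[t-L,\ t-2D+8\varepsilon],\\
|\dot x|&\le CY&&\text{on }[t-2D_{\mathrm M}-1,\ t-D+6\varepsilon],\\
|x|&\le X+C\varepsilon Y&&\text{on }[t-L,\ t-D+6\varepsilon],\\
|\dot x|&\le C(Y+X^2)&&\text{on }[t-\varepsilon,\ t+\varepsilon].
\end{aligned}\tag{12}$$

With $\bar Y$ in place of $Y$, the first two bounds extend to all earlier times.

*Proof of part B.* Let $\tau_l$ be the midpoint of $I_l$. For $0\le s\le\varepsilon/2$ put

$$x_l^\pm(s)=\tfrac12\big(x(\tau_l+s)\pm x(\tau_l-s)\big),\qquad o_l=\max_s|x_l^-(s)|.$$

Both $S$ and $M$ are odd about $\tau_l$. Therefore $y=Q(x+S)$ satisfies

$$y(\tau_l+s)-y(\tau_l-s)=2x_l^+(s)^{\mathrm T}H\big(S(\tau_l+s)+x_l^-(s)\big). \tag{13}$$

Write $y_j(\tau)=y(\tau-q_j\varepsilon)+w_j(\tau)$. Consider the periods $I_l\subset(-\infty,t-D+2\varepsilon]$. On them, (12) gives $|w_j|\le C\bar Y^{1/2}(r\bar Y+\mu)$.

Integrate (2) over $[\tau_l-s,\tau_l+s]$ and use (13). For $l\ge1$ this gives

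$$o_l\le C\varepsilon\bar Y^{1/2}\big(1+r\bar Y+\max_jo_{l-q_j}\big). \tag{14}$$

Since $|t_0|\le r$, the same bound with an added term $Cr\bar Y$ holds for $l=-1,0$. For $l\le-2$ we have $o_l=0$.

Choose $c$ so that the factor $C\varepsilon\bar Y^{1/2}$ in (14) is at most $1/2$. Induction then gives $o_l\le C(1+r\bar Y)$. Substituting this back into (14), we obtain

$$o_l\le C\varepsilon\bar Y^{1/2}(1+r\bar Y),\qquad l\ne-1,0. \tag{15}$$

*Proof of part C.* Let $t\in I_p$ with $p\ge0$, and put $l=p-q_i$. Call the period *exceptional for channel $i$* if $p=0$ or $-2\le l\le1$. Suppose that it is not exceptional.

Put $\xi=x(t-D_i)$. By (12), $x=\xi+O(\varepsilon Y)$ on $\hat I=I_{l-1}\cup I_l\cup I_{l+1}$. From (13), (15) and orthogonality of the sines on a half period,

$$\frac1\varepsilon\int_{I_l}M_iy\,\mathrm d\tau=(H\xi)_i+O\big(\varepsilon Y+(X+\varepsilon Y)o_l\big)=(H\xi)_i+O(\mathcal E). \tag{16}$$

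Next let $\tau\in I_p$ and $\tau'=\tau-q_i\varepsilon$. The two arguments of $Q$ in $w_i(\tau)$ differ by

$$v=x(\tau'-\Delta_i(\tau))-x(\tau')+S(\tau-\Gamma_i(\tau))-S(\tau)=O(rY+\mu).$$

Their midpoint is $\xi+O(1+\varepsilon Y)$. Since $Q$ is quadratic, $r\le\varepsilon$ and $\mu\le1$,

$$w_i(\tau)=(H\xi)^{\mathrm T}v+O\big((1+\varepsilon Y)(rY+\mu)\big)=(H\xi)^{\mathrm T}v+O(\mathcal E). \tag{17}$$

If $l\le-3$, then $t<D_i$ and $x$ is constant on $\hat I$. If $l\ge2$, then $t>D_i$ and (2) is active on $\hat I$. In the latter case, (12) gives

$$y_j=Q(x(t-D_i-D_j))+O\big(Y^{1/2}(1+\varepsilon Y)\big)\quad\text{on }\hat I.$$

Hence

$$x_j(\tau'-\Delta_i(\tau))-x_j(\tau')=k_jQ(x(t-D_i-D_j))\int_{\tau-\Delta_i(\tau)}^\tau M_j\,\mathrm ds+O\big(rY^{1/2}(1+\varepsilon Y)\big).$$

After multiplication by $|H\xi|\le CX$, the last remainder is $O(\mathcal E)$. Multiply (17) by $M_i$, average over $I_p$ and add (16). In both cases we get

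$$\frac{x_i((p+1)\varepsilon)-x_i(p\varepsilon)}\varepsilon=F_i(t)+O(\mathcal E). \tag{18}$$

*Proof of part D.* Let $\bar z$ equal $x_0$ for $t\le0$, equal $x$ at the points $p\varepsilon$ with $p\ge1$, and be affine on each $I_p$. By (12), it satisfies (5). By (18), its $i$-th component satisfies (6) outside the five exceptional periods.

Put $f_i=\dot{\bar z}_i-F_i$ on those five periods, and $f_i=0$ elsewhere. On those periods, $\dot x_i$ and $F_i$ involve $x$ only at times up to $3\varepsilon$, where $|x|\le CY_0^{1/2}$. Thus

$$|f_i|\le CY_0+CY_0^{1/2}(1+rY_0)\le CY_0.$$

We remove $f$ by the integral transformation of [7]:

$$z(t)=\bar z(t)-\int_{t-1}^t(s-t+1)f(s)\,\mathrm ds,\qquad\dot z(t)=\dot{\bar z}(t)-f(t)+\int_{t-1}^tf(s)\,\mathrm ds.$$

Both integrals are $O(\varepsilon Y_0)$. They vanish unless $0\le t\le D_{\mathrm M}+2$, and for such $t$ we have $Y_0\le Y_t$. This proves (5) and (6). ∎

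### A3: Proof of Lemma 3

Let $D'=q_1\varepsilon+\Delta_1(T)$. Suppose that $\varepsilon|x|\ge W$ on an interval $J\subset[T-\varepsilon,\infty)$ of length $l\varepsilon$, where $l\le1$. If $W$ exceeds a suitable constant, then $y_1\ge cW^2/\varepsilon^2$ on $J+D'$.

The interval $J+D'$ contains an interval of length $l\varepsilon/4$ with no interior zero of $\sin\omega t$. On the middle half of that interval, $|\sin\omega t|\ge l/4$. There $\dot x_1$ has one sign, and $|\dot x_1|\ge clW^2/\varepsilon^2$. By (F), for some constant $c_0>0$,

$$\varepsilon|x|\ge c_0l^2W^2\quad\text{on a subinterval of }J+D'\text{ of length }l\varepsilon/32.$$

The sequences $l_m=32^{-m}$ and $W_m=c_0^{-1}1024^{m+1}2^{2^m}$ satisfy $W_{m+1}=c_0l_m^2W_m^2$. Decrease $c_0$ so that $c_0\le1$ and $W_0$ exceeds the constant above. Take $C_{\mathrm e}=W_0$. Induction on $m$ completes the proof. ∎

### A4: Proof of Theorem 1

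As in [9], we combine an assumed bound with variation of constants. By A1 and the linear theory [15], there is $\delta'>\delta$ such that solutions of

$$\dot z_i(t)=-k_i(Hz(t-D_i))_i+v_i(t),\qquad z=x_0\ \text{ for }t\le0, \tag{19}$$

satisfy

$$|z(t)|\le C\mathrm e^{-\delta't}|x_0|+C\int_0^t\mathrm e^{-\delta'(t-s)}|v(s)|\,\mathrm ds. \tag{20}$$

Put $B=\mu+\varepsilon(1+|Q^*|)$ and $E(t)=\mathrm e^{-\delta t_+}|x_0|+B$. Then $E\le3Y_0^{1/2}$.

Suppose that $|x|\le KE$ up to time $T-D$, where $K\ge1$. This holds for $T=0$. For $t\le T$ we then have

$$X_t\le CKE(t),\qquad Y_t\le1+|Q^*|+CK^2E(t)^2,\qquad\bar Y_t\le CK^2Y_0.$$

Let $\gamma=\mu+K^2rY_0+K\varepsilon Y_0^{1/2}$ be small. By Lemma 2, together with $\alpha=I+O(\mu)$ and $\beta=O(r)$, the function $z$ satisfies (19) with

$$|x-z|+|v|\le C(B+\gamma KE).$$

By (20), $|x|\le C_1(1+\gamma K)E$ up to time $T$, where $C_1\ge1$ does not depend on $K$ or $T$.

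Take $K=2C_1$, and choose $c$ in the theorem so that $\gamma$ is small and $\gamma K\le1$. The bound $|x|\le KE$ then extends in steps of length $D$ to all times. ∎

### A5: Proof of Theorem 2

Put $\Lambda=\sqrt r/\varepsilon$, and let $\Lambda_0\ge1$ be a constant chosen below. If $\Lambda\le\Lambda_0$, take $|x_0|=C_{\mathrm e}/\varepsilon$ and apply Lemma 3 with $T=t_0$. So assume $\Lambda>\Lambda_0$.

Lemma 2 requires only the delayed state to be small compared with $1/\varepsilon$. We use this to carry the solution past the threshold of Lemma 3. The proof has three parts: (A) the choice of $x_0$ and upper bounds, (B) lower bounds on shrinking intervals, and (C) the escape.

*Proof of part A.* Let $u=\sqrt r\,x$. Split $u$ into the block $u_{\mathrm s}$ of channels with $D_i=D$ and the remaining block $u_{\mathrm l}$, which may be empty. Split $F$ and $H$ in the same way.

Since $\Delta_i\equiv d$, the matrix $\beta$ is diagonal, and

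$$\beta_{ii}=\frac{2\sin(i\omega d)}{a_i^2\,i\omega}\qquad(t\ge D_i).$$

As $|i\omega d|\le\pi/2$, these entries have the sign of $d$, and $|\beta_{ii}|\asymp r$.

Let $\mathcal B=\mathrm{diag}\{k_i^2|\beta_{ii}|/r: D_i=D\}$. The matrix $\mathcal BH_{\mathrm{ss}}$ is similar to $\mathcal B^{1/2}H_{\mathrm{ss}}\mathcal B^{1/2}>0$. It therefore has a real unit left eigenvector $\nu$ with eigenvalue $\lambda_0\ge c$. Put $f=\nu^{\mathrm T}u_{\mathrm s}$. For $t\ge D$, (4) gives

$$\begin{aligned}
\sqrt r\,\nu^{\mathrm T}F_{\mathrm s}(t)={}&-d\,Q(x(t-2D))\Big[\lambda_0f(t-D)+\nu^{\mathrm T}\mathcal BH_{\mathrm{sl}}u_{\mathrm l}(t-D)\Big]\\
&+O(|u(t-D)|).
\end{aligned}\tag{21}$$

Fix a constant $\gamma\in(0,1]$ with $\gamma\|\mathcal BH_{\mathrm{sl}}\|\le\lambda_0/2$. Start from $u_0=(A\nu,0)$. Then $|x_0|=A/\sqrt r\le2A/(\varepsilon+\sqrt r)$.

We will choose a small constant $l_0$ and then large constants $\lambda$, $A$, $\Lambda_0$, in this order. The constants $c,C$ below do not depend on them.

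Let $U_m=\max_{t\le mD}|u(t)|$. Note that $r(1+|Q^*|)\le1$ and $\sqrt r\le1/\Lambda$. If $U_{m-1}/\Lambda$ is small, Lemma 2 gives, for $t\in[mD,(m+1)D]$,

$$u(t)=u(mD)+\int_{mD}^t\sqrt r\,F\,\mathrm ds+O\Big(\frac{U_m^2+U_mU_{m-1}^3}\Lambda\Big). \tag{22}$$

On the same interval, $\sqrt r\,|F|\le CU_mU_{m-1}^2$. For $t<D$ we have $\beta=0$. Hence (5) and (22) give

$$|u(t)-u_0|\le CAt_++CA^4/\Lambda,\qquad t\le D. \tag{23}$$

In particular, $U_0,U_1\le CA$.

Define $\kappa_0=\kappa_1=1$ and $\kappa_{m+1}=\kappa_m+2\kappa_{m-1}$. For $m\ge1$ we have $\kappa_m\le3\kappa_{m-1}$, and so

$$\tfrac53\kappa_m\le\kappa_{m+1}\le5\kappa_{m-1},\qquad2\kappa_m\le\kappa_{m+1}+\kappa_{m-1}.$$

Put $P_\pm=\lambda^{\pm2}A$ and $P=\lambda^{21}P_+$. Take $A$ so large that $P_-^{5/3}\ge P^{3/2}$. Then

$$P_-^{\kappa_{m+1}}\ge P^{3\kappa_m/2}\ge\lambda P_+^{\kappa_m},\qquad m\ge1. \tag{24}$$

Let $\Lambda_0\ge P$, and let $m_*\ge1$ be the largest $m$ with $P^{\kappa_{m-1}}\le\Lambda$.

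We claim that $U_m\le P_+^{\kappa_m}/\lambda$ for $m\le m_*+1$. This holds for $m=0,1$. Suppose that it holds up to some $m$ with $1\le m\le m_*$. Then $U_{m-1}/\Lambda\le\lambda^{-21}$, so (22) applies. Its remainder is at most

$$CP_+^{\kappa_{m+1}+\kappa_{m-1}}/\Lambda\le C\lambda^{4\kappa_{m+1}-21\kappa_{m-1}}P_-^{\kappa_{m+1}}\le C\lambda^{-1}P_-^{\kappa_{m+1}}. \tag{25}$$

Hence $U_{m+1}\le C\lambda^{-3}P_+^{\kappa_{m+1}}$, which proves the claim for large $\lambda$.

*Proof of part B.* Put $A_m=\lambda4^mP_-^{\kappa_m}$. For $1\le m\le m_*+1$ we construct an interval $J_m\subset(m-1)D+[0,l_0]$ of length $4^{1-m}l_0$ such that

$$|f|\ge A_m\ \text{ and }\ |u_{\mathrm l}|\le\gamma|f|\ \text{ on }J_m,\qquad|f|\ge A_{m-1}\ \text{ on }J_m-D. \tag{26}$$

Choose $l_0\le D$ with $l_0<D_i-D$ whenever $D_i>D$. By (23), for small $l_0$ and large $\Lambda_0$ we have $|u-u_0|\le\gamma A/2$ for $t\le l_0$. So $J_1=[0,l_0]$ satisfies (26) if $\lambda\ge8$.

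Suppose that (26) holds for some $m\le m_*$. On $J_m+D$ we have $rQ(x(t-2D))\ge cA_{m-1}^2$, because $A$ is large and $r|Q^*|\le1$. By continuity, $f$ has one sign on $J_m$. The first term on the right of (21) therefore has one sign on $J_m+D$, and its modulus is at least $cA_mA_{m-1}^2$.

By (22), (24) and (25), on this interval $f$ differs from a primitive of that term by $O(\lambda^{-1}P_-^{\kappa_{m+1}})$. Apply (F) to the primitive. On a quarter $J_{m+1}$ of $J_m+D$ we obtain, for large $\lambda$,

$$|f|\ge\big(c\,l_0\lambda^34^{2m-2}-C\lambda^{-1}\big)P_-^{\kappa_{m+1}}\ge A_{m+1}.$$

It remains to bound $u_{\mathrm l}$. Let $t\le mD+l_0$ and $D_i>D$. Then $t-D_i<(m-1)D$ and $t-2D_i<(m-2)D$. For $m\ge2$ this gives

$$\sqrt r\,|F_i|\le CU_{m-1}U_{m-2}^2\le CP_+^{\kappa_m}.$$

For $m=1$ the bound $CP_+^{\kappa_m}$ holds because $\beta_{ii}(t)=0$. By (22), (24) and (25),

$$|u_{\mathrm l}|\le C\lambda^{-1}P_-^{\kappa_{m+1}}\le\gamma A_{m+1}\quad\text{on }J_{m+1}.$$

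Finally, $J_{m+1}-D\subset J_m$. This proves (26) for $m+1$.

*Proof of part C.* By maximality, $P^{\kappa_{m_*}}>\Lambda$. Hence (24) and (26) give

$$|x|\ge\frac{\Lambda^{3/2}}{\sqrt r}=\frac{\Lambda^{1/2}}\varepsilon\ge\frac{C_{\mathrm e}}\varepsilon\quad\text{on }J_{m_*+1},$$

provided that $\Lambda_0\ge C_{\mathrm e}^2$.

Moreover, $2^{m_*-2}\le\kappa_{m_*-1}\le\ln\Lambda\le\ln(1/\varepsilon)$. The length of $J_{m_*+1}$ is thus at least $l_0(4\ln(1/\varepsilon))^{-2}$, which exceeds $\varepsilon$ for small $\varepsilon$. Lemma 3 completes the proof. ∎

### A6: Proof of Theorem 3

We apply Lemma 2 with $r=\varepsilon$. The proof has three parts: (A) the effective gain, (B) statement (i), and (C) statement (ii).

*Proof of part A.* Put $\varphi=2\pi\mu$ and $\chi=\omega D$. On the period containing $t$, write $\omega\Delta D$ as a function $\phi(\tau)$ of the phase $\tau\in[0,2\pi]$, so that $|\phi|\le\varphi$. Let

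$$b=\frac{\varepsilon k}{\pi a^2}\,Q(x(t-2D))\ \text{ for }t\ge D,\qquad b=0\ \text{ for }t<D.$$

Then (4) reads $F(t)=-khG(t)x(t-D)$, where

$$\begin{aligned}
G&=\frac1\pi\int_0^{2\pi}\sin\tau\,\big[\sin(\tau-\phi)+b\cos(\tau-\chi-\phi)\big]\mathrm d\tau\\
&=\frac{|\zeta|}\pi\int_0^{2\pi}\sin\tau\,\sin(\tau+\arg\zeta-\phi)\,\mathrm d\tau,\qquad\zeta=1+\mathrm ib\,\mathrm e^{-\mathrm i\chi}.
\end{aligned}\tag{27}$$

Let $G_-(\gamma)$ be the minimum of $G/|\zeta|$ over $\phi$ when $\arg\zeta=\gamma$. This function is even.

Let $0\le\gamma\le\pi/2-\varphi$ and $0\le\tau\le\pi$. The angle $\tau+\gamma-\phi$ stays in $[-\pi/2,3\pi/2]$, where the sine is unimodal. The pointwise minimum is therefore attained at the endpoint $\phi=\varphi\operatorname{sgn}\cos(\tau+\gamma)$. The second half period is identical. Since

$$\int_0^\pi\sin\tau\,|\cos(\tau+\gamma)|\,\mathrm d\tau=\cos\gamma+\gamma\sin\gamma,$$

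we obtain

$$G_-(\gamma)=\cos\varphi\cos\gamma-\frac2\pi\sin\varphi\,(\cos\gamma+\gamma\sin\gamma).$$

For $\mu>0$, the inequality $\varphi\cot\varphi<1$ and (8) give $\psi<\pi/2-\varphi$. Thus, for all $0\le\mu\le1/8$, we have $G_->0$ on $(-\psi,\psi)$ and $G_-(\psi)=0$.

Suppose that $|b|\le(1-\eta/2)\Psi$. In case (R), $\zeta=1+\mathrm ib$. In case (P), $|\zeta-1|\le(1-\eta/2)\sin\psi$. In either case $\zeta$ lies in a compact subset of the open sector $|\arg\zeta|<\psi$. Hence $G\ge c$.

We also have $G\le8/\pi$. In case (P), this follows from $|\zeta|\le2$. In case (R), each of the two terms in the first line of (27) contributes at most $4/\pi$. For the second term, use $|\cos(\tau-\phi)-\cos\tau|\le\varphi$ and $|b|\le\cot\varphi\le1/\varphi$. Consequently,

$$c\le khG\le\frac{8kh}\pi,\qquad\frac{8khD}\pi\le\frac8{\pi\mathrm e}<1. \tag{28}$$

*Proof of part B.* Take $\delta$ from Lemma 1 for the bounds (28). The hypothesis of (i) gives $hx_0^2\le4Q_{\mathrm c}$ and $B=\mu+\varepsilon(1+|Q^*|)\le C$. Put

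$$E(t)=(1+\eta/20)|x_0|\mathrm e^{-\delta t_+}+KB.$$

Suppose that $|x|\le E$ up to time $T-D$. If $\varepsilon$ is small, depending on $K$, then $|Q(x)|\le(1-\eta/2)Q_{\mathrm c}$ up to that time. So (28) and $\varepsilon\bar Y_t\le C$ hold up to time $T$.

By Lemma 2, $\dot z=-khG\,z(t-D)+v$, where

$$|x-z|+|v|\le C(B+\sqrt\varepsilon\,E)$$

and $C$ does not depend on $K$. Lemma 1 yields, for $t\le T$,

$$|x(t)|\le(1+C\sqrt\varepsilon)|x_0|\mathrm e^{-\delta t_+}+C_1(1+K\sqrt\varepsilon)B.$$

For $K=2C_1$ and small $\varepsilon$, this is at most $E(t)$. Induction in steps of length $D$ proves (i).

*Proof of part C.* Use on every period the function $\phi$ that attains $G_-(\psi)=0$. At $b=\Psi$ we have $\zeta=1+\mathrm i\tan\psi$ in case (R), and $\zeta=\mathrm e^{\mathrm i\psi}\cos\psi$ in case (P). So $G=0$ there. Since $G$ is affine in $b$,

$$G=\alpha\Big(1-\frac b\Psi\Big),\qquad\alpha=\cos\varphi-\frac2\pi\sin\varphi\cos^2\psi\in(0,1].$$

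Thus, for $t\ge D$,

$$F(t)=kh\alpha\Big(\frac{Q(x(t-2D))}{Q_{\mathrm c}}-1\Big)x(t-D). \tag{29}$$

Put $u=\pm\sqrt\varepsilon\,x$ and $w=\pm\sqrt\varepsilon\,z$, with the sign chosen so that the initial value $u_0$ is positive. Then $u_0\asymp1$. Let $N(t)=\max_{s\le t}|u(s)|$.

For a small constant $\gamma>0$, let $T\le\infty$ be the first time at which $N=\gamma\varepsilon^{-1/2}$. For $t\le T+D$ we have $\varepsilon\bar Y_t\le CN(t-2D)^2$, and Lemma 2 gives

$$|u-w|\le C\gamma N(t-D),\qquad\sqrt\varepsilon\,|\dot z-F|\le C\gamma N(t-2D)^2N(t-D). \tag{30}$$

For $t\le D$, the same lemma gives $w(t)=u_0(1-kh\alpha t_+)+O(\sqrt\varepsilon)$.

We claim that

$$\dot w(t)\asymp w(t-2D)^2\,w(t-D),\qquad D\le t\le T+D. \tag{31}$$

Suppose that this holds up to time $t-D$, and let $s\le t-D$. Since $w$ increases after time $D$,

$$w(s)\ge(1-khD)u_0-C\sqrt\varepsilon,\qquad\max_{s'\le s}w(s')\le2w(s).$$

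By (30), $N(s)\le4w(s)$ and $u(s)=(1+O(\gamma))w(s)$. For small $\gamma$ and $\varepsilon$, the hypothesis of (ii) then gives $Q(x(s))\ge(1+\eta/2)Q_{\mathrm c}$. Therefore $Q(x(s))/Q_{\mathrm c}-1\asymp w(s)^2$. Now (29) and (30) give (31) at time $t$, and the claim follows by steps of length $D$.

By (31), $\dot w\ge c$ after time $D$. So $T$ is finite, and $W=w(T)\asymp\gamma\varepsilon^{-1/2}$. Also $w(t+D)\le Cw(t)^3$ for $t\le T$. Hence $w(T-2D)\ge cW^{1/9}$, and $T>3D$ for small $\varepsilon$.

We now bound $w(T+D)$ from below in two ways. For $D\le t\le T$, (31) gives $\dot w(t)\le Cw(t-D)^3$, and hence

$$\dot w(t+D)\ge c\,w(t-D)^2w(t)\ge c\,\frac{w(t)\dot w(t)}{w(T-D)}.$$

Integration yields

$$w(T+D)\ge cW^2/w(T-D).$$

Integrating (31) over $[T,T+D]$ yields

$$w(T+D)\ge c\,w(T-2D)^2\,w(T-D).$$

The product of these two bounds shows that $w(T+D)\ge cW^{10/9}$.

On $[T+D-\varepsilon,T+D]$, the function $w$ varies by at most $C\varepsilon W^3\le CW$, and $|u-w|\le CW$. There $|x|\ge c\,\varepsilon^{-1/2}W^{10/9}$, which exceeds $C_{\mathrm e}/\varepsilon$ for small $\varepsilon$. Set $\Delta D=0$ from time $T+D$ on, and apply Lemma 3. ∎

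### A7: Proof of Theorem 4

Put $z_p=x(p\varepsilon)$ and $m_i=\lfloor D_i/\varepsilon\rfloor$, and let $\mu\le1/(8n)$. For $t\in[p\varepsilon,p\varepsilon+\ell]$, condition (11) gives

$$t-D_i(t)\in\big[(p-m_i-1)\varepsilon+\ell,\ (p-m_i)\varepsilon\big].$$

All demodulators vanish on this interval, so $x$ equals $z_{p-m_i}$ there. Consequently, for $p\ge0$,

$$\dot x_i(t)=-k_iM_i(t)\,Q\big(z_{p-m_i}+S(t-D_i(t))\big),\qquad t\in I_p. \tag{32}$$

The signals (10) have three properties on $I_p$:

- The mean of $M_i$ is zero.
- The mean of $M_i(t)S_j(t-D_i)$ is one for $j=i$ and zero otherwise.
- The mean of $M_i(t)S_j(t-D_i)S_l(t-D_i)$ is zero, because each of the three sinusoids changes sign under a shift by $\ell/2$.

Also $S(t-D_i(t))=S(t-D_i)+O(\mu)$. Expand $Q$ in (32) and integrate. The term $Q(z_{p-m_i})$ cancels exactly, and

$$\frac{(z_{p+1}-z_p)_i}\varepsilon=-k_i(Hz_{p-m_i})_i+O\big(\mu(1+|z_{p-m_i}|)\big).$$

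Let $z$ be the piecewise affine interpolant of the values $z_p$. For $t\in I_p$, the times $(p-m_i)\varepsilon$ and $t-D_i$ differ by at most $\varepsilon$. Using the last relation also to bound $\dot z$ between these times, we see that $z$ satisfies (19) with

$$|v(t)|\le C\mu+C(\varepsilon+\mu)\max_{[t-L,\,t-D/2]}|z|.$$

Put $E(t)=\mathrm e^{-\delta t_+}|x_0|+\mu$. If $|z|\le KE$ up to time $T-D/2$, then (20) gives $|z|\le C_1(1+(\varepsilon+\mu)K)E$ up to time $T$, where $C_1\ge1$. Taking $K=2C_1$ and $(\varepsilon+\mu)K\le1$ proves the first estimate by induction.

Finally, (32) gives

$$|x(t)-z_p|\le C\varepsilon\big(1+|Q^*|+\max_i|z_{p-m_i}|^2\big),\qquad t\in I_p,$$

which proves the second estimate. ∎
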